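# The Exact Threshold for Model Order Selection with Many Sources in Correlated CES Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines when the number of sources can be recovered exactly if it grows in proportion to the dimension $m$. The noise is Complex Elliptically Symmetric (CES), with unknown textures and an unknown Toeplitz scatter matrix. Suppose that there are at most $\gamma m$ sources, $\gamma<1/2$, each with signal-to-noise ratio at least $\theta$, and let $c$ be the ratio of dimension to sample size. We prove that exact recovery is possible if

$$\theta^2>c\big[(1-\gamma)^{1/3}+\gamma^{1/3}(1+\theta)^{2/3}\big]^3,$$

and impossible in the minimax sense if the inequality is reversed. This is the eigenvalue splitting condition of Silverstein and Combettes, previously known as a sufficient condition in white noise. For analytic noise spectra, the source signatures may be arbitrary. Below the threshold, we obtain the limiting likelihood ratio between neighboring orders in white noise, an optimal statistic, and the smallest achievable error probability. The main tool is an exact identity linking the likelihoods of three consecutive orders.

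## I. Introduction

Subspace methods in array processing, imaging and finance begin by deciding how many sources the data contain. In white noise and fixed dimension, this is classically done with information criteria [2]. Suppose instead that the dimension $m$ and the sample size grow with ratio $c$, while the number $p$ of sources stays fixed. A source then produces an outlying eigenvalue if and only if its signal-to-noise ratio (SNR) exceeds $\sqrt c$ [3], and order estimators built on this fact are standard [4]. Below $\sqrt c$, the log-likelihood ratio has a Gaussian limit and no method is consistent. This was proved by Onatski, Moreira and Hallin [5], and by Onatski [6] for complex data; see [7] for the estimation of a fixed rank in that range.

Less is known when $p$ is proportional to $m$. Silverstein and Combettes [8] found the condition under which the sample spectrum splits into a noise cluster and a signal cluster. Bai and Silverstein [9] proved that the signal cluster then holds exactly $p$ eigenvalues. To our knowledge, it has remained open whether splitting is necessary. When the powers are known, the trace alone locates $p$ within $O(1)$ at any SNR, so a better statistic might conceivably remove the remaining error. Deciding this requires the log-likelihood ratio to constant order. The likelihood is a spherical integral, for which the general theory gives only the term of order $m^2$ [10], with finer expansions at small coupling [11].

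In applications the noise is also correlated and impulsive. Unknown correlation was treated in [12]–[14], and CES noise with known scatter in [15]. Terreaux, Jay, Pascal and Ovarlez [1] addressed both difficulties by whitening the data with a Toeplitz-rectified scatter estimate. Their model is our starting point. They keep $p$ fixed, require absolutely summable signatures, and do not quantify the SNR needed for a correct count. With many sources, rectification no longer suppresses the signal.

This paper identifies the exact limit of order selection for a proportional number of sources, and shows that not knowing the noise does not move it.

**Contributions:**

(i) An identity for the likelihoods of three consecutive orders, with a regularity estimate that is uniform in the dimension (Theorem 1).

(ii) The limiting likelihood ratio between neighboring orders throughout the unsplit regime, and the optimal error probability (Theorem 2 and Corollary 1).

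(iii) Consistent whitening in the presence of proportionally many sources and arbitrary textures, without noise-only data (Theorem 3).

(iv) The sharp threshold for exact recovery of $p$ (Theorem 4), and the optimality of the restriction to fewer than $m/2$ sources (Proposition 1).

Complete proofs are in the Supplementary Material (Sections S-A to S-C).

*Notations*: Bold letters denote vectors and matrices, $(\cdot)^H$ is the Hermitian transpose, and $\preceq$ is the Loewner order. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and ESD means empirical spectral distribution. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. With $\mathbf d(\omega)=m^{-1/2}(e^{-\mathrm ij\omega})_{0\le j<m}$, the Toeplitz matrix of spectral density $f$ is $\mathcal T_m(f)=\frac m{2\pi}\int f\,\mathbf d\mathbf d^Hd\omega$. The normalized Lebesgue measure of a frequency set $B$ is $|B|$. The Marčenko–Pastur law with ratio $c$ and population spectrum $H$ is $F_{c,H}$. The standard normal distribution function is $\Phi$, and $\Rightarrow$ is convergence in law. Constants $K$ do not depend on $m$.

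## II. Model and Assumptions

The observations are

$$\mathbf y_i=\mathbf M\mathbf s_i+\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i,\qquad i=0,\dots,N-1,\tag{1}$$

where

- $\mathbf M\in\mathbb C^{m\times p}$ has rank $p\ge0$ and absorbs the source covariance;
- $\mathbf s_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$ and $\mathbf x_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$ are all independent;
- $\mathbf C$ is the scatter matrix and the $\tau_i>0$ are the textures.

The textures are treated as unknown constants. Random textures independent of $(\mathbf s_i,\mathbf x_i)_i$ are covered by conditioning.

**Assumption 1** (Large-dimensional regime). An integer $n\le N$ is given, $N=O(m)$, and $m/n\to c\in(0,\infty)$.

**Assumption 2** (Noise parameters).

(i) $\mathbf C=\mathcal T_m(f)$ with $f\in\mathcal F$. Here $\mathcal F$ is a set of strictly positive continuous functions on the circle, compact in the uniform norm.

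(ii) The $n$th smallest texture equals $1$.

Condition (ii) only fixes the scale shared by $\tau_i$ and $f$. It sets the noise level against which SNRs are measured, and the remaining $N-n$ textures may be arbitrarily large. In Gaussian noise one takes $n=N$.

**Assumption 3** (Signal parameters). Fix $0<\gamma<1/2$ and $0<\theta\le\theta_{\max}$. Let $\mathbf A=\mathbf C^{-1/2}\mathbf M\mathbf M^H\mathbf C^{-1/2}$, and let $\boldsymbol\Pi$ be the orthogonal projector onto its range. Then $p\le\gamma m$, the nonzero eigenvalues of $\mathbf A$ (the SNRs) lie in $[\theta,\theta_{\max}]$, and one of the following holds:

(a) the members of $\mathcal F$ are real-analytic;

(b) for a given sequence $0\le\zeta_m\to0$ and every arc $B$,

$$\frac1{2\pi}\int_B\mathbf d^H\boldsymbol\Pi\,\mathbf d\,d\omega\le\gamma|B|+\zeta_m.$$

Case (a) includes ARMA noise. It places no condition on the directions of the signatures, so plane waves are allowed. Case (b) allows merely continuous spectra, and asks that the sources occupy at most a fraction $\gamma$ of each frequency band. It is automatic if $p\le\zeta_mm$.

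The minimax error is

$$\mathcal R_m=\inf_{\hat p}\ \sup\ \mathbb P(\hat p\ne p),$$

where the supremum runs over all $(f,\mathbf M,(\tau_i))$ satisfying the assumptions. Estimators may be randomized and may depend on $n,\mathcal F,\gamma,\theta,\theta_{\max}$. We set

$$t=1+\theta,\qquad\alpha_0=c(1-\gamma),\qquad\alpha_1=c\gamma t^2,\qquad\Lambda=\frac{(\alpha_0^{1/3}+\alpha_1^{1/3})^3}{\theta^2}.\tag{2}$$

The splitting condition of [8] for $\gamma m$ sources of SNR $\theta$ is $\Lambda<1$.

## III. Likelihood of the Model Order in White Noise

This section treats a case in which only the signal subspace is unknown. Let $\mathbb P_p$ be the law of $n$ snapshots which, given a uniformly distributed rank-$p$ projector $\mathbf P$, are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I+\theta\mathbf P)$. Any $\gamma\in(0,1)$ is allowed here.

### A. An Exact Identity

Let $\mathbf W=\sum_i\mathbf y_i\mathbf y_i^H$ and $\beta=\theta/t$, and define

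$$I_p(b)=\mathbb E_{\mathbf P}\,e^{b\operatorname{tr}(\mathbf P\mathbf W)},\qquad L_p(b)=(1-b)^{np}I_p(b).$$

The density of $\mathbb P_p$ with respect to pure noise is $L_p(\beta)$.

**Theorem 1** (Three consecutive orders). *For every Hermitian $\mathbf W$, $b>0$ and $0<p<m$,*

$$R_p(b):=\frac{I_{p+1}(b)\,I_{p-1}(b)}{I_p(b)^2}=1-\frac{b^2}{p(m-p)}(\log I_p)''(b).\tag{3}$$

*Moreover, if $|b-\beta|\le\delta<\beta/2$, then*

$$\frac1{m^2}\big|(\log I_p)''(b)-(\log I_p)''(\beta)\big|\le\frac{K_\beta}{\sqrt{\log(\beta/(2\delta))}},\tag{4}$$

*where $K_\beta$ depends only on $\beta$.*

*Proof outline.* See Section S-A. Up to explicit factors, $I_p$ is a Hankel determinant, and (3) is its Toda equation. This structure of spherical integrals is classical [16]. The point used here is that the equation is elliptic in the pair $(b,p)$. A maximum principle and an energy bound then give (4). ∎

Since $(\log I_p)''$ is a variance, $0<R_p\le1$. In particular, the likelihood is log-concave in the model order.

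### B. Limit of the Likelihood Ratio

Define

$$\psi(u)=u+c(1-\gamma+\gamma t)+\frac{\alpha_0}{u-1}+\frac{\alpha_1}{u-t}.$$

When $\Lambda<1$, two critical values of $\psi$ are the edges of the gap between the clusters. When $\Lambda>1$, they become a conjugate pair $\xi\pm\mathrm i\eta$ with $\eta>0$ (Section S-B). Such complex branch points also appear in the external-source model of [17]. Set

$$v=\log\frac{4\alpha_0\alpha_1}{\theta^2\eta^2},\qquad h_1(x)=\operatorname{arsinh}\frac{x-\xi}{\eta}.\tag{5}$$

With $H_p=(1-\frac pm)\delta_1+\frac pm\delta_t$, let

$$Z=\sum_{j=1}^mh_1\big(\lambda_j(\mathbf W/n)\big)-m\int h_1\,dF_{m/n,H_p}.\tag{6}$$

**Theorem 2** (Convergence of the likelihood ratio). *Let $m/n\to c>0$, $p/m\to\gamma\in(0,1)$ and $\Lambda>1$. Then $0<v<\infty$. Under $\mathbb P_p$, we have $Z\Rightarrow\mathcal N(0,v)$ and, for each fixed integer $j$,*

$$\log\frac{d\mathbb P_{p+j}}{d\mathbb P_p}=jZ-\frac{j^2v}2+o_P(1).\tag{7}$$

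*Proof outline.* See Section S-B. By (4), $R_p(\beta)$ concentrates around a number $\rho$. The statistic $Z$ carries information about the order, which forces $\rho\le e^{-v}$. A second statistic carries information about the SNR, which through (3) forces $\rho\ge e^{-v}$. Equality implies that $Z$ is asymptotically sufficient. ∎

### C. Model Order Selection

**Corollary 1** (Optimal error probability). *Under the conditions of Theorem 2,*

$$\lim_{k\to\infty}\ \liminf_{m\to\infty}\ \inf_{\hat p}\ \max_{|j|\le k}\ \mathbb P_{p+j}(\hat p\ne p+j)=2\Phi(-\sqrt v/2).$$

*This value is attained by rounding $p+Z/v$ to the nearest integer.*

**Remark 1.** If $\gamma\to0$ with $\theta<\sqrt c$, then $\eta^2\sim4\alpha_1(c/\theta^2-1)$. Hence $v\to-\log(1-\theta^2/c)$, the single-source variance of [6].

## IV. Robust Model Order Selection in Unknown Noise

We return to model (1). The estimator has three steps.

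### A. Texture Equalization

Let $\hat f_i$ be the periodogram $|\mathbf d(\omega)^H\mathbf y_i|^2$ convolved with the Fejér kernel of order $\ell=\lceil m^{1/4}\rceil$. Draw independent $U_i$ uniform on $[0,m^{-1/8}]$. Let $\mathcal S$ index the $n$ smallest values of $\|\mathbf y_i\|^2/m+U_i$.

The retained snapshots are raised to a common noise level. With independent $\mathbf w_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, put

$$a_i=\max_{j\in\mathcal S}\hat f_j-\hat f_i,\qquad\tilde{\mathbf y}_i=\mathbf y_i+\mathcal T_m(a_i)^{1/2}\mathbf w_i,\qquad\hat{\mathbf S}=\frac1n\sum_{i\in\mathcal S}\tilde{\mathbf y}_i\tilde{\mathbf y}_i^H,$$

where the maximum is pointwise in frequency. The matrix $\hat{\mathbf S}$ behaves like a Gaussian sample covariance with population $\boldsymbol\Sigma=\mathbf C+\mathbf M\mathbf M^H$ (Lemma S-3).

### B. Whitening Step

For $g\in\mathcal F$, let $H_g$ be the ESD of $\mathcal T_m(g)^{-1}\boldsymbol\Sigma$. Its moments are estimated from those of $\mathcal T_m(g)^{-1}\hat{\mathbf S}$ by inverting the triangular Marčenko–Pastur moment relations, as in [19]. For a polynomial $q$, this gives an estimate $\hat H_g(q)$ of $\int q\,dH_g$.

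Given a finite set $\mathcal G\subset\mathcal F$ and a polynomial $q_1$ peaked at $1$, choose

$$\hat g\in\arg\max_{g\in\mathcal G}\hat H_g(q_1),\qquad\check{\mathbf C}=\mathcal T_m(\hat g).$$

Thus $\hat g$ is the candidate that explains the most dimensions as pure noise.

**Theorem 3** (Consistency of $\check{\mathbf C}$). *Under Assumptions 1–3, for every $\delta\in(0,1)$ there are $\mathcal G$ and $q_1$, independent of $m$, such that*

$$\mathbb P\big((1-\delta)\mathbf C\preceq\check{\mathbf C}\preceq(1+\delta)\mathbf C\big)\to1,$$

*uniformly over the admissible parameters.*

*Proof outline.* See Section S-C. A wrong spectrum leaves a strictly smaller fraction of population eigenvalues near $1$. This is a stable, frequency-domain form of the identification argument of Anderson and Rubin [20]. ∎

### C. Model Order Selection

Let $s=1+\theta\alpha_0^{1/3}/(\alpha_0^{1/3}+\alpha_1^{1/3})$. Let $q_2$ be a polynomial approximating $x\mapsto s+csx/(s-x)$ on $\{1\}\cup[t,1+\theta_{\max}]$. The estimated order is

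$$\hat p=\#\big\{j:\lambda_j(\check{\mathbf C}^{-1}\hat{\mathbf S})>\hat H_{\hat g}(q_2)\big\}.\tag{8}$$

**Theorem 4** (Exact threshold). *Let Assumptions 1–3 hold.*

*(i) If $\Lambda<1$, then $\mathcal R_m\to0$. This is achieved by (8), with suitable fixed $\mathcal G,q_1,q_2$.*

*(ii) If $\Lambda>1$, then $\liminf\mathcal R_m\ge2\Phi(-\sqrt v/2)>0$. This holds even for estimators that know $\mathbf C$ and the textures.*

*Proof outline.* See Section S-C. The threshold in (8) falls inside the spectral gap for every admissible SNR profile. Part (ii) reduces to Corollary 1. ∎

**Proposition 1** (The fraction $1/2$ is optimal). *For every $\gamma\in(1/2,1)$ and $\theta>0$, there are a two-element analytic family $\mathcal F$ and a finite $\theta_{\max}$ with the following property. For all large $m$, two models of different orders, both at most $\gamma m$ and with SNRs in $[\theta,\theta_{\max}]$, give the data the same law.*

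## V. Numerical Values and Comparisons

For $c\gamma<1$, the equation $\Lambda=1$ has a unique solution $\theta_*$. As $\gamma\to0$,

$$\theta_*=\sqrt c\,\Big[1+\tfrac32(1+\sqrt c)^{2/3}\gamma^{1/3}+O(\gamma^{2/3})\Big].$$

Because of the cube root, the fixed-order threshold $\sqrt c$ is optimistic even when few dimensions carry signal.

As an illustration, the EEG experiment of [1] uses 256 sensors and 500 snapshots, and reports seven to eight sources. For $c=0.512$ and $\gamma=8/256$, we get $\theta_*\approx1.38$ against $\sqrt c\approx0.72$, a difference of 2.9 dB. At $\theta=1$, where fixed-order theory predicts consistent recovery, (5) gives $v\approx2.85$ and an optimal error probability near $0.40$. These numbers are evaluations of the limiting formulas, not simulations.

## VI. Conclusion

Eigenvalue splitting is the information-theoretic limit for counting a proportional number of sources. The limit remains attainable with unknown Toeplitz correlation and unknown textures. Below it, the best procedure in the white equal-power model rounds the smooth spectral sum (6).

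Several questions remain. The converse uses the unitary group and does not cover real data. The boundary case $\Lambda=1$ is not treated. Theorem 4 is a worst-case statement, so a particular texture law or SNR profile may be easier. Finally, (8) runs in polynomial time, but $\mathcal G$ and the polynomial degrees may be large near the threshold. A practical estimator with the same guarantee would be useful.

## References

[1] E. Terreaux, E. Jay, F. Pascal, and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[3] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

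[4] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[5] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[6] A. Onatski, "Detection of weak signals in high-dimensional complex-valued data," *Random Matrices Theory Appl.*, vol. 3, 2014.

[7] J. H. Jung, H. W. Chung, and J. O. Lee, "Detection problems in the spiked random matrix models," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[8] J. W. Silverstein and P. L. Combettes, "Signal detection via spectral theory of large dimensional random matrices," *IEEE Trans. Signal Process.*, vol. 40, 1992. Extended version: arXiv:2212.04010.

[9] Z. D. Bai and J. W. Silverstein, "Exact separation of eigenvalues of large dimensional sample covariance matrices," *Ann. Probab.*, vol. 27, 1999.

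[10] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.*, vol. 188, 2002.

[11] A. Guionnet and J. Novak, "Asymptotics of unitary multimatrix models: The Schwinger–Dyson lattice and topological recursion," *J. Funct. Anal.*, vol. 268, 2015.

[12] J. Vinogradova, R. Couillet, and W. Hachem, "Statistical inference in large antenna arrays under unknown noise pattern," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[13] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[14] P. Tian and J. Yao, "Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening," arXiv:2006.02070, 2020.

[15] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, vol. 140, 2015.

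[16] P. Zinn-Justin, "HCIZ integral and 2D Toda lattice hierarchy," *Nucl. Phys. B*, vol. 634, 2002.

[17] A. I. Aptekarev, P. M. Bleher, and A. B. J. Kuijlaars, "Large $n$ limit of Gaussian random matrices with external source, Part II," *Commun. Math. Phys.*, vol. 259, 2005.

[18] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[19] Z. D. Bai, J. Chen, and J. Yao, "On estimation of the population spectral distribution from a high-dimensional sample covariance matrix," *Aust. N. Z. J. Stat.*, vol. 52, 2010.

[20] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. Third Berkeley Symp.*, vol. 5, 1956.

[21] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[22] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

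[23] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.

[24] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.

[25] R. Courant, *Dirichlet's Principle, Conformal Mapping, and Minimal Surfaces*. Interscience, 1950.

[26] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

---

# Supplementary Material

We first state the known results used below. In (F1)–(F3), $\mathbf S$ is the sample covariance of $n$ i.i.d. centered circular complex Gaussian vectors, with $m/n\to c$. The population eigenvalues lie in a fixed compact subset of $(0,\infty)$, and their ESD $H^{(m)}$ converges to $H$. Put

$$\psi_H(u)=u+cu\int\frac{x}{u-x}\,dH(x).$$

For $H=(1-\gamma)\delta_1+\gamma\delta_t$, this is the function $\psi$ of Section III.

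**(F1)** [21] With probability tending to one, $\|\mathbf S\|\le K$. The ESD of $\mathbf S$ converges to $F_{c,H}$. The $k$th moment of $F_{c,H}$ is that of $H$ plus a polynomial in $c$ and the lower moments of $H$. With $\underline F=(1-c)\delta_0+cF_{c,H}$, the function

$$u(z)=\Big(\int\frac{d\underline F(x)}{z-x}\Big)^{-1}$$

is analytic off $[0,K]$ and preserves the upper and lower half-planes. It satisfies $\psi_H(u(z))=z$, and $u(z)\sim z$ at infinity.

**(F2)** [18] For real functions $h,\tilde h$ analytic near $[0,K]$, the statistics $\operatorname{tr}h(\mathbf S)-m\int h\,dF_{m/n,H^{(m)}}$ are jointly asymptotically centered Gaussian. Their covariance is

$$\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{h(\psi_H(u))\,\tilde h(\psi_H(u'))}{(u-u')^2}\,du\,du'.$$

The contours are the images under $u(\cdot)$ of two nested contours around $[0,K]$.

**(F3)** [9], [22] Let $J\subset(0,\infty)$ be a compact interval that stays at positive distance from the population eigenvalues, with $\psi_H'>0$ on $J$. With probability tending to one, $\mathbf S$ has no eigenvalue in $\psi_H(J)$, and it has as many eigenvalues above $\psi_H(J)$ as the population has above $J$.

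**(F4)** [23] For continuous $f$, the matrix $\mathcal T_m(f)$ is within $o(\sqrt m)$, in Frobenius norm, of the circulant with eigenvalues $f(2\pi j/m)$. This equivalence is preserved by products and continuous functions of bounded Hermitian matrices. It implies Szegő's theorem on the ESD.

## S-A. Proof of Theorem 1

Both assertions are continuous in $\mathbf W$, so we may assume that its eigenvalues $x_1>\dots>x_m$ are distinct.

*Step 1: the identity.* Let $G_k=\prod_{j=0}^{k-1}j!$. The Harish-Chandra–Itzykson–Zuber formula [24] states that, for Haar unitary $\mathbf U$,

$$\mathbb E\,e^{b\operatorname{tr}(\mathbf U\operatorname{diag}(a)\mathbf U^H\mathbf W)}=\frac{G_m\det[e^{ba_jx_k}]}{b^{m(m-1)/2}\prod_{j<k}(a_j-a_k)(x_j-x_k)}.$$

Let $p$ of the $a_j$ tend to $1$ and the others to $0$. Laplace expansion gives

$$I_p=\frac{G_m}{G_pG_{m-p}}\,b^{-p(m-p)}D_p,\qquad D_p(b)=\sum_{\#J=p}\frac{e^{b\sum_{j\in J}x_j}}{\prod_{j\in J,\,k\notin J}(x_j-x_k)}.\tag{S1}$$

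In particular, $D_p>0$. By the Cauchy–Binet formula,

$$\det\big[D_1^{(j+k)}\big]_{0\le j,k<p}=(-1)^{p(p-1)/2}D_p.$$

The Desnanot–Jacobi identity for these Hankel determinants therefore reads

$$r_p:=\frac{D_{p+1}D_{p-1}}{D_p^2}=-(\log D_p)''.\tag{S2}$$

Since $G_{k+1}G_{k-1}/G_k^2=k$, (S1) gives $r_p=p(m-p)b^{-2}R_p$. It also gives $-(\log D_p)''=p(m-p)b^{-2}-(\log I_p)''$. This proves (3).

*Step 2: each $r_p$ is nonincreasing in $b$.* Put $r_0=r_m=0$, and let $\Delta$ denote the second difference in $p$. The functions $\log D_0$ and $\log D_m$ are affine in $b$, so (S2) yields

$$(\log r_p)''=-(\Delta r)_p,\qquad0<p<m.\tag{S3}$$

Hence $\mu_p=(\log r_p)'$ satisfies $\mu_p''=-\Delta(r\mu)_p$.

As $b\to0$, we have $\mu_p=-2/b+O(1)$. As $b\to\infty$, the largest exponential in (S1) dominates, so $\mu_p\to x_{p+1}-x_p<0$.

Suppose that some $\mu_p$ is positive somewhere. Write $\mu_p^+=\max(\mu_p,0)$ and $\pi_p=p(m-p)$. Then $\sum_p\pi_p\mu_p^+$ has a positive maximum at some $b_0\in(0,\infty)$. Let $J=\{p:\mu_p(b_0)>0\}$. The smooth function $\sum_{p\in J}\pi_p\mu_p$ is also maximal at $b_0$. However, at that point,

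$$\sum_{p\in J}\pi_p\mu_p''\ \ge\ -\sum_{p\in J}\pi_p\,\Delta(r\mu^+)_p\ \ge\ -\sum_{p=1}^{m-1}\pi_p\,\Delta(r\mu^+)_p\ =\ 2\sum_pr_p\mu_p^+\ >\ 0.$$

The second inequality holds because $\Delta(r\mu^+)_p\ge0$ for $p\notin J$. The equality is summation by parts, with $\Delta\pi=-2$. This contradicts maximality.

*Step 3: an energy bound.* Let $\varrho_p=r_p/m^2$. Since $R_p\le1$, we have $0<\varrho_p\le1/(4b^2)$. Multiplying (S3) by $\varrho_p$ and summing gives

$$\sum_{p=1}^{m-1}\varrho_p''=\sum_{p=1}^{m-1}\frac{(\varrho_p')^2}{\varrho_p}+m^2\sum_{p=0}^{m-1}(\varrho_{p+1}-\varrho_p)^2.$$

Integrate against a smooth nonnegative cutoff, supported in $[\beta/4,2\beta]$ and equal to $1$ on $[\beta/2,3\beta/2]$. After two integrations by parts, the left side is at most $K_\beta m$.

Define $\varrho(b,y)$ by linear interpolation between the points $y=p/m$. Using again that $\varrho_p$ is bounded, we obtain

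$$\int_{\beta/2}^{3\beta/2}\!\int_0^1|\nabla\varrho|^2\,dy\,db\le K_\beta.\tag{S4}$$

*Step 4: equicontinuity.* We use the Courant–Lebesgue argument [25]. For $\sigma\in[\delta,\beta/2]$, join the points $(\beta\pm\sigma,p/m)$ by a half-circle $\Gamma_\sigma$. Take it upward if $p\le m/2$ and downward otherwise, so that it stays in the rectangle of (S4). By Step 2 and the Cauchy–Schwarz inequality,

$$\big(\varrho_p(\beta-\delta)-\varrho_p(\beta+\delta)\big)^2\le\Big(\int_{\Gamma_\sigma}|\nabla\varrho|\Big)^2\le\pi\sigma\int_{\Gamma_\sigma}|\nabla\varrho|^2.$$

Divide by $\sigma$, integrate over $\sigma$, and apply (S4). The oscillation of $\varrho_p$ on $[\beta-\delta,\beta+\delta]$ is then at most $K_\beta/\sqrt{\log(\beta/(2\delta))}$. Finally,

$$m^{-2}(\log I_p)''=\frac{p(m-p)}{m^2b^2}-\varrho_p,$$

and the first term is Lipschitz in $b$ on this interval. This proves (4). ∎

## S-B. Proofs of Theorem 2 and Corollary 1

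### S-B.1 Two linear statistics

We have $\psi'(u)=1-\alpha_0(u-1)^{-2}-\alpha_1(u-t)^{-2}$. Its maximum on $(1,t)$ is $1-\Lambda<0$, and it has one simple zero on each side of $[1,t]$. Its other two zeros are therefore a nonreal pair $u_*,\bar u_*$. The strict triangle inequality in $\psi'(u_*)=0$ gives

$$\frac{\operatorname{Im}\psi(u_*)}{\operatorname{Im}u_*}=1-\frac{\alpha_0}{|u_*-1|^2}-\frac{\alpha_1}{|u_*-t|^2}<0.$$

Thus the corresponding critical values $\xi\pm\mathrm i\eta$ are nonreal.

On the strip $|\operatorname{Im}z|<\eta$, define

$$e(z)=z-\xi+\sqrt{(z-\xi)^2+\eta^2},$$

with the root positive on $\mathbb R$. Then $h_1=\log(e/\eta)$. Let $h_2=e/2$, and let $Z_2$ be given by (6) with $h_2$ in place of $h_1$. Set

$$w=\alpha_1-\frac{\alpha_0\alpha_1}{\theta^2}\big(1-\exp(-v)\big).$$

**Lemma S-1.** *We have $v>0$. Fix an integer $j$. Under $\mathbb P_{p+j}$, $Z\Rightarrow\mathcal N(jv,v)$. Under the law with density $L_p(\beta+j/n)$, $Z_2\Rightarrow\mathcal N(jw,w)$.*

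*Proof. Step 1: contour formulas.* Take a rectangular contour around $[0,K]$, symmetric about $\mathbb R$ and contained in the strip. By (F1), $u(\cdot)$ maps its exterior conformally onto the exterior of a Jordan curve $\Gamma$. This curve meets $\mathbb R$ in two points. It encloses $[1,t]$, because $\psi$ is finite on and outside it.

Write $h\circ\psi=F_++F_-$ on $\Gamma$, where $F_+$ is analytic inside, and $F_-$ is analytic outside and vanishes at infinity. By Cauchy's formula, the covariance in (F2) equals

$$\frac1{2\pi\mathrm i}\oint_\Gamma F_-\,\tilde F_+'\,du.\tag{S5}$$

The centering in (F2) is

$$(m-n)h(0)+\frac n{2\pi\mathrm i}\oint\frac{h(z)}{u(z)}\,dz,$$

with $u$ evaluated at the finite-$m$ parameters. On the contour, $u$ depends smoothly on these parameters, by the implicit function theorem. A perturbation $\delta\psi$ of order $1/n$ thus changes the centering by

$$\frac n{2\pi\mathrm i}\oint_\Gamma(h\circ\psi)\,\frac{\delta\psi}{u^2}\,du+o(1).$$

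For $p\to p+j$, we have $n\,\delta\psi/u^2=j[(u-t)^{-1}-(u-1)^{-1}]$. For $\beta\to\beta+j/n$, the relation $t=1/(1-\beta)$ gives $n\,\delta\psi/u^2\to j\alpha_1(u-t)^{-2}$. The respective shifts of the mean are

$$j\big(F_+(t)-F_+(1)\big)\qquad\text{and}\qquad j\alpha_1F_+'(t).\tag{S6}$$

*Step 2: continuation inside $\Gamma$.* Each cubic equation $\psi(u)=\xi\pm\mathrm i\eta$ has a double root. Its third root is $u(\xi\pm\mathrm i\eta)$, which lies outside $\Gamma$. Hence $(\psi-\xi)^2+\eta^2$ has only double zeros and double poles inside $\Gamma$.

It therefore has a meromorphic square root $Q$ there, which agrees on $\Gamma$ with the root in $e\circ\psi$. On the real axis, $Q$ is real, does not vanish, and changes sign at its simple poles $1$ and $t$. It is positive to the right of $t$. Consequently $Q\sim\psi$ near $t$, and $Q\sim-\psi$ near $1$.

Put $\mathcal E=Q+\psi-\xi$, so that $\mathcal E\,(Q-\psi+\xi)=\eta^2$. Inside $\Gamma$, the only pole of $\mathcal E$ is $t$ and its only zero is $1$, with

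$$\mathcal E(u)\sim\frac{2\alpha_1}{u-t}\quad(u\to t),\qquad\mathcal E(u)\sim-\frac{\eta^2(u-1)}{2\alpha_0}\quad(u\to1).\tag{S7}$$

*Step 3: the statistic $Z$.* For $h_1$, the decomposition is

$$F_-=\log\frac{u-1}{u-t},\qquad F_+=\log\frac{\mathcal E(u)(u-t)}{\eta(u-1)},$$

with $F_+$ real on the real axis. By (S7),

$$F_+(t)-F_+(1)=\log\frac{2\alpha_1}{\eta\theta}-\log\frac{\eta\theta}{2\alpha_0}=v.$$

Integration by parts in (S5) shows that the variance is also $F_+(t)-F_+(1)=v$. By (S5), the covariance with $\operatorname{tr}(\mathbf W/n)$ is $\frac1{2\pi\mathrm i}\oint F_-\,du=\theta\neq0$. Hence $v>0$.

*Step 4: the statistic $Z_2$.* For $h_2$, we have $F_-=\alpha_1/(u-t)$, so the variance is $\alpha_1F_+'(t)$. From $\mathcal E/2=\psi-\xi+\eta^2/(2\mathcal E)$ and (S7),

$$\alpha_1F_+'(t)=\alpha_1-\frac{\alpha_0\alpha_1}{\theta^2}+\frac{\eta^2}4=w.$$

The lemma follows from (F2) and (S6). ∎

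### S-B.2 A comparison lemma

**Lemma S-2.** *Let $\ell_\pm=d\mathbb Q_\pm/d\mathbb Q$, for three sequences of probability laws. Suppose that a statistic $T$ is tight under $\mathbb Q$, and that $T\Rightarrow\mathcal N(\pm\sigma^2,\sigma^2)$ under $\mathbb Q_\pm$. If $\ell_+\ell_-\to\rho$ in $\mathbb Q$-probability, then $\rho\le\exp(-\sigma^2)$. In case of equality,*

$$\log\ell_\pm=\pm T-\sigma^2/2+o_P(1)\quad\text{under }\mathbb Q.$$

*Proof.* Since $\ell_\pm$ have mean one, $(T,\ell_+,\ell_-)$ is tight. Pass to any subsequential limit, and put $X_\pm=\ell_\pm\exp(\mp T+\sigma^2/2)$.

For continuous, compactly supported $\chi$ with $0\le\chi\le1$,

$$\mathbb E_{\mathbb Q}[\chi(T)X_\pm]=\mathbb E_{\mathbb Q_\pm}\big[\chi(T)\exp(\mp T+\sigma^2/2)\big],$$

and the limit of the right side is at most $1$. By Fatou's lemma, the limiting variables satisfy $\mathbb EX_\pm\le1$.

They also satisfy $X_+X_-=\rho\exp(\sigma^2)$. The inequality $X_++X_-\ge2\sqrt{X_+X_-}$ gives the bound. Equality forces $X_+=X_-=1$. ∎

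### S-B.3 Conclusion

*Concentration.* Let $\mathbf W'$ be an independent copy of $\mathbf W$ under $\mathbb P_p$. The diagonal entries of a projector lie in $[0,1]$, so

$$|\log I_p(b;\mathbf W)-\log I_p(b;\mathbf W')|\le b\sum_j|\lambda_j(\mathbf W)-\lambda_j(\mathbf W')|.$$

The right side is $o_P(m^2)$ by (F1).

By (4), $m^{-2}(\log I_p)''(\beta)$ is approximated, uniformly in $m$ and $\mathbf W$, by a second difference quotient of $m^{-2}\log I_p$ with a small fixed step. With (3), this gives $R_p(\beta;\mathbf W)-R_p(\beta;\mathbf W')\to0$ in probability. Since $0<R_p\le1$, every subsequence has a further subsequence on which $R_p(\beta)$ converges in probability to a constant $\rho$.

*Varying the SNR.* We have $np/(1-\beta)^2\sim n^2\alpha_1$ and $p(m-p)/\beta^2\sim n^2\alpha_0\alpha_1/\theta^2$. Thus (3) and (4) give

$$\log\frac{L_p(\beta+1/n)\,L_p(\beta-1/n)}{L_p(\beta)^2}\ \longrightarrow\ -\alpha_1+\frac{\alpha_0\alpha_1}{\theta^2}(1-\rho).$$

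By Lemmas S-1 and S-2 with $T=Z_2$, this limit is at most $-w$. That is, $\rho\ge\exp(-v)$.

*Varying the order.* At $b=\beta$, we have $L_{p+1}L_{p-1}/L_p^2=R_p$. Lemma S-2 with $T=Z$ gives $\rho\le\exp(-v)$. Equality therefore holds along every such subsequence, which proves (7) for $j=\pm1$.

The limiting likelihood ratios are positive and have mean one, so $\mathbb P_p$ and $\mathbb P_{p\pm1}$ are mutually contiguous. Apply the same result at order $p+j$, where the centered statistic is $Z-jv+o(1)$ by (S6). Summing over consecutive orders gives (7) for every fixed $j$. ∎

*Proof of Corollary 1.* The limits of the likelihood ratios in (7) have mean one, so these ratios are uniformly integrable. For the uniform prior on $|j|\le k$, the Bayes success probability is

$$\frac1{2k+1}\,\mathbb E_p\max_{|j|\le k}\frac{L_{p+j}}{L_p}.$$

It converges to that of the experiment $\{\mathcal N(jv,v)\}_{|j|\le k}$, whose Bayes error is $\frac{2k}{2k+1}\,2\Phi(-\sqrt v/2)$. This gives the lower bound. By Lemma S-1, rounding has limiting error $2\Phi(-\sqrt v/2)$ for each $j$. ∎

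## S-C. Proofs of Theorems 3 and 4 and Proposition 1

To prove uniform statements, it suffices to consider an arbitrary sequence of admissible parameters. We pass to subsequences whenever convergence of ESDs is needed.

### S-C.1 Texture equalization

**Lemma S-3.** *With probability tending to one,*

$$\mathbf S_--o(1)\mathbf I\preceq\hat{\mathbf S}\preceq\mathbf S_++o(1)\mathbf I,$$

*where, given $(U_i)$, each $\mathbf S_\pm$ is the sample covariance of $n+o(n)$ i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ vectors.*

*Proof. Step 1: periodograms.* The value $\hat f_i(\omega)$ is a quadratic form in $\mathbf y_i$. Its matrix is nonnegative, with trace $1$ and norm at most $\ell/m$. Its mean is $\tau_i\tilde f(\omega)+\phi(\omega)$, where $0\le\phi\le K$ does not depend on $i$. Here $\tilde f$ is a double Fejér mean of $f$, so $\|\tilde f-f\|_\infty\to0$ by equicontinuity of $\mathcal F$.

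The covariance of $\mathbf y_i$ has norm at most $K(1+\tau_i)$. By the Hanson–Wright inequality [26], a deviation of size $(1+\tau_i)m^{-1/4}$ has probability at most $2\exp(-m^{1/4}/K)$. A trigonometric polynomial of degree $\ell$ is controlled by $O(\ell)$ grid values. Hence, with probability tending to one,

$$\|\hat f_i-\tau_i\tilde f-\phi\|_\infty\le K(1+\tau_i)m^{-1/4}\quad\text{for all }i.\tag{S8}$$

*Step 2: the retained set.* Let $k_i=\mathbb E\|\mathbf y_i\|^2/m+U_i$, with $n$th smallest value $k_{(n)}$. The expectation is an affine function of $\tau_i$ whose slope is bounded below. By Assumption 2(ii), $k_{(n)}$ is within $m^{-1/8}$ of the value of this function at $1$.

Integrating (S8) over frequency shows that the $i$th ranking variable differs from $k_i$ by at most $K(1+k_i)m^{-1/4}$. Therefore

$$\mathcal S_-\subset\mathcal S\subset\mathcal S_+,\qquad\mathcal S_\pm=\{i:k_i\le k_{(n)}\pm K'm^{-1/4}\}.$$

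The sets $\mathcal S_\pm$ depend on $(U_i)$ but not on the observations.

Each $k_i$ falls in a given interval of length $O(m^{-1/4})$ with probability $O(m^{-1/8})$. Hoeffding's inequality, with a union bound over a grid of such intervals, gives $\#\mathcal S_\pm=n+o(n)$.

All textures in $\mathcal S_+$ are at most $1+o(1)$. Also $\max_{i\in\mathcal S}\tau_i\ge1$, since $\#\mathcal S=n$. With $\tau_i'=\min(\tau_i,1)$, (S8) now gives

$$\max_{i\in\mathcal S}\|a_i-(1-\tau_i')f\|_\infty=o(1).\tag{S9}$$

*Step 3: coupling.* The vectors

$$\mathbf z_i=\mathbf M\mathbf s_i+\mathbf C^{1/2}\big(\sqrt{\tau_i'}\,\mathbf x_i+\sqrt{1-\tau_i'}\,\mathbf w_i\big)$$

are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. For $i\in\mathcal S$,

$$\tilde{\mathbf y}_i-\mathbf z_i=\big(\sqrt{\tau_i}-\sqrt{\tau_i'}\big)\mathbf C^{1/2}\mathbf x_i+\big(\mathcal T_m(a_i)^{1/2}-\sqrt{1-\tau_i'}\,\mathbf C^{1/2}\big)\mathbf w_i.$$

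The first terms form a matrix of norm $o_P(\sqrt n)$.

Given the observations and $(U_i)$, the second terms are independent Gaussian vectors. Their covariances have norm $o(1)$, by (S9) and the inequality $\|\mathbf B^{1/2}-\mathbf B'^{1/2}\|\le\|\mathbf B-\mathbf B'\|^{1/2}$. They too form a matrix of norm $o_P(\sqrt n)$.

Take for $\mathbf S_\pm$ the sample covariance of $(\mathbf z_i)_{i\in\mathcal S_\pm}$. ∎

By monotonicity of eigenvalues and (F1), Lemma S-3 implies that, for every fixed $g\in\mathcal F$ and polynomial $q$,

$$\hat H_g(q)-\int q\,dH_g\to0\quad\text{in probability}.\tag{S10}$$

### S-C.2 Proof of Theorem 3

**Lemma S-4.** *For every $\delta>0$ there is $\varepsilon\in(0,1)$ with the following property. For all $m\ge1/\varepsilon$, all admissible $(f,\mathbf M)$, and all $g\in\mathcal F$ with $\|g/f-1\|_\infty\ge\delta$,*

$$H_g([1-\varepsilon,1+\varepsilon])\le1-p/m-\varepsilon.$$

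*Proof. Step 1: a limiting counterexample.* Suppose that the claim fails along a sequence with $\varepsilon\to0$ and $m\to\infty$. By compactness, we may assume that $f$ and $g$ converge in $\mathcal F$. Then $g/f-1$ converges uniformly to some $\varphi\not\equiv0$. Put

$$\Omega=\{\varphi\ne0\},\qquad\mathbf G=\mathbf C^{-1/2}\mathcal T_m(g)\mathbf C^{-1/2}-\mathbf I.$$

Let $V$ be spanned by the generalized eigenvectors of $(\mathbf I+\mathbf A,\mathbf I+\mathbf G)$ with eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Then

$$\dim V\ge m-p-o(m),\qquad\|(\mathbf A-\mathbf G)\mathbf v\|\le K\varepsilon\|\mathbf v\|\quad(\mathbf v\in V).\tag{S11}$$

*Step 2: occupancy.* Let $\mathbf E_\sigma$ be the spectral projector of $\mathbf G$ on $\{|x|>\sigma\}$. By (F4), $\|\chi(\mathbf G)-\mathcal T_m(\chi\circ\varphi)\|_F=o(\sqrt m)$ for every continuous $\chi$. For fixed $\sigma>0$, this gives

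$$\operatorname{rank}\mathbf E_\sigma\ge m\,|\{|\varphi|>\sigma\}|-o(m).\tag{S12}$$

We also have

$$\operatorname{tr}(\boldsymbol\Pi\mathbf E_\sigma)\le\gamma|\Omega|m+o(m).\tag{S13}$$

In case (a), $|\Omega|=1$ by analyticity, and (S13) follows from $p\le\gamma m$. In case (b), take $\chi(x)=\min(1,|x|/\sigma)$. Then $\mathbf E_\sigma\preceq\chi(\mathbf G)$, and

$$\frac1m\operatorname{tr}\big(\boldsymbol\Pi\chi(\mathbf G)\big)=\frac1{2\pi}\int\chi(\varphi)\,\mathbf d^H\boldsymbol\Pi\mathbf d\,d\omega+o(1)\le\gamma|\Omega|+o(1),$$

by approximating $\chi\circ\varphi$ with step functions.

By a diagonal argument, (S13) also holds for $\mathbf E=\mathbf E_{\sigma_m}$ with some $\sigma_m\to0$.

*Step 3: dimension count.* Fix $\nu\in(2\gamma,1)$. Then fix $\sigma$ so small that

$$|\{|\varphi|>\sigma\}|>2\gamma|\Omega|/\nu.\tag{S14}$$

Within the range of $\boldsymbol\Pi$, let $\boldsymbol\Pi_1$ project onto the eigenvectors of $\boldsymbol\Pi\mathbf E\boldsymbol\Pi$ with eigenvalues at most $\nu$. Its rank is $p-k$, where $k\le\operatorname{tr}(\boldsymbol\Pi\mathbf E)/\nu$. The subspace

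$$V_1=\{\mathbf v\in V:\mathbf A\mathbf v\in\operatorname{range}\boldsymbol\Pi_1\}$$

has codimension at most $k$ in $V$. For a unit vector $\mathbf v\in V_1$, (S11) gives

$$\sqrt{1-\nu}\,\|\mathbf A\mathbf v\|\le\|(\mathbf I-\mathbf E)\mathbf A\mathbf v\|\le\sigma_m+K\varepsilon=o(1).$$

Hence $\|\boldsymbol\Pi\mathbf v\|\le\|\mathbf A\mathbf v\|/\theta=o(1)$ and $\|\mathbf E_\sigma\mathbf v\|\le\|\mathbf G\mathbf v\|/\sigma=o(1)$.

On the other hand, $\|\boldsymbol\Pi_1\mathbf E_\sigma\|\le\sqrt\nu$. So $\boldsymbol\Pi_1+\mathbf E_\sigma$ has $p-k+\operatorname{rank}\mathbf E_\sigma$ eigenvalues that are at least $1-\sqrt\nu$. The span of the corresponding eigenvectors meets $V_1$ only at zero. Therefore

$$(\dim V-k)+(p-k+\operatorname{rank}\mathbf E_\sigma)\le m.$$

With (S11) and (S13), this gives

$$\operatorname{rank}\mathbf E_\sigma\le2k+o(m)\le2\gamma|\Omega|m/\nu+o(m),$$

contradicting (S12) and (S14). ∎

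To prove Theorem 3, take $\varepsilon$ from Lemma S-4, and let $\chi(x)=\max(0,1-|x-1|/\varepsilon)$. All the $H_g$ are supported in one compact interval. Choose $q_1$ within $\varepsilon/8$ of $\chi$ on that interval. Choose a finite $\mathcal G$ such that each $f\in\mathcal F$ has some $g_0\in\mathcal G$ with $\|f/g_0-1\|_\infty\le\varepsilon^2/4$.

The matrix $\mathbf C^{-1}\boldsymbol\Sigma$ has $m-p$ eigenvalues equal to $1$. Hence $\mathcal T_m(g_0)^{-1}\boldsymbol\Sigma$ has at least $m-p$ eigenvalues within $\varepsilon^2/4$ of $1$, and

$$\int\chi\,dH_{g_0}\ge1-p/m-\varepsilon/4.$$

By (S10) and the definition of $\hat g$,

$$\int\chi\,dH_{\hat g}\ge1-p/m-\varepsilon/2-o_P(1).$$

Lemma S-4 then forces $\|\hat g/f-1\|_\infty<\delta$ with probability tending to one. Since $\mathcal T_m$ preserves order, the theorem follows. ∎

### S-C.3 Proof of Theorem 4

*Part (i).* Let $H$ be the ESD of $\mathbf I+\mathbf A$, and let $\gamma'=p/m\le\gamma$. The definition of $s$ gives

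$$\frac{\alpha_0}{(s-1)^2}+\frac{\alpha_1}{(t-s)^2}=\Lambda,\qquad\Big(\frac{t(s-1)}{t-s}\Big)^3=\frac{t(1-\gamma)}\gamma>1.$$

The function $x^2/(x-s)^2$ decreases for $x>s$. Therefore

$$1-\psi_H'(s)=c\int\frac{x^2\,dH(x)}{(x-s)^2}\le c\Big[\frac{1-\gamma'}{(s-1)^2}+\frac{\gamma't^2}{(t-s)^2}\Big]\le\Lambda<1.$$

Since $\psi_H''$ is uniformly bounded near $s$, there is $r>0$ such that $[s-r,s+r]\subset(1,t)$ and $\psi_H'\ge(1-\Lambda)/2$ on this interval, for every admissible $H$. Put $\kappa=r(1-\Lambda)/2$. By (F3) and Lemma S-3,

$$\lambda_{p+1}(\mathbf C^{-1}\hat{\mathbf S})\le\psi_H(s)-\kappa+o_P(1),$$

$$\lambda_p(\mathbf C^{-1}\hat{\mathbf S})\ge\psi_H(s)+\kappa-o_P(1).$$

The second statement is void if $p=0$.

Choose $q_2$ with approximation error at most $\kappa/4$, so that $|\int q_2\,dH-\psi_H(s)|\le\kappa/4$.

On the event of Theorem 3, replacing $\mathbf C$ by $\check{\mathbf C}$ moves every whitened population and sample eigenvalue by $O(\delta)$. Choose $\delta$ so small that the sample eigenvalues and the integral of $q_2$ each move by at most $\kappa/4$. Then take $\mathcal G$ and $q_1$ from Theorem 3.

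By (S10), with probability tending to one, the threshold in (8) lies strictly between the $(p+1)$th and the $p$th eigenvalue of $\check{\mathbf C}^{-1}\hat{\mathbf S}$. Hence $\hat p=p$.

*Part (ii).* Choose $\gamma'<\gamma$ close enough to $\gamma$ that the corresponding $\Lambda$ still exceeds $1$, and let $p=\lfloor\gamma'm\rfloor$. Fix $f\in\mathcal F$. For $|j|\le k$, take $\mathbf M=\sqrt\theta\,\mathbf C^{1/2}\mathbf U$, where $\mathbf U$ consists of $p+j$ columns of a Haar unitary matrix.

For each $\omega$, the variable $\mathbf d^H\boldsymbol\Pi\mathbf d$ has the $\mathrm{Beta}(p+j,m-p-j)$ law, which concentrates exponentially at $\gamma'$. It is also $2m$-Lipschitz in $\omega$. A union bound over a grid shows that it is below $\gamma$ at all frequencies, with probability tending to one. Thus Assumption 3 holds with probability tending to one, in either case.

Give $n$ snapshots texture $1$ and the others texture $m^2$. Removing the signal from the latter changes their joint law by a Kullback–Leibler divergence at most $Nm\theta^2/m^4\to0$. After whitening by $\mathbf C$, the problem is therefore that of Section III, up to $o(1)$ in total variation.

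Corollary 1 gives the lower bound with $v$ evaluated at $\gamma'$. The critical points of $\psi$ are simple, so $v$ is continuous in $\gamma'$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

### S-C.4 Proof of Proposition 1

Take unit textures and $\mathcal F=\{1,g\}$, where $g(\omega)=\exp(\delta+K\cos\omega)$ and $\exp(K)>1+\theta$. For small $\delta>0$, the number $a=|\{g>1\}|$ satisfies

$$1/2<a<\gamma,\qquad2a-1<|\{g>1+\theta\}|.$$

Let $\mathcal T_m(g)$ have $p_1$ eigenvalues above $1$ and $p_2$ below $1$. By Szegő's theorem, for large $m$ we have $p_2<p_1\le\gamma m$, and the largest $p_1-p_2$ eigenvalues exceed $1+\theta$. Pair each remaining eigenvalue $\mu>1$ with an eigenvalue $\mu'<1$.

In the plane of each pair, put

$$\mathbf u=\begin{pmatrix}\sqrt{\mu-1}\cosh x\\ \sqrt{1-\mu'}\sinh x\end{pmatrix},\qquad\mathbf v=\begin{pmatrix}\sqrt{\mu-1}\sinh x\\ \sqrt{1-\mu'}\cosh x\end{pmatrix},$$

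with $x$ chosen so that $\|\mathbf v\|^2=1+\theta\max g$. Then

$$\mathbf u\mathbf u^H-\mathbf v\mathbf v^H=\operatorname{diag}(\mu-1,\mu'-1).$$

Both $\|\mathbf u\|^2$ and $\mathbf v^H\mathcal T_m(g)^{-1}\mathbf v$ are at least $\theta$, and both are bounded uniformly in $m$.

Let the columns of $\mathbf M_2$ be the vectors $\mathbf v$. Let the columns of $\mathbf M_1$ be the vectors $\mathbf u$, together with the top $p_1-p_2$ unit eigenvectors, each scaled by $\sqrt{\mu-1}$. Then

$$\mathbf I+\mathbf M_1\mathbf M_1^H=\mathcal T_m(g)+\mathbf M_2\mathbf M_2^H.$$

The two models give the same Gaussian law, and their orders are $p_1\ne p_2$. ∎
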